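# Tuning-Free Test-Time Risk Adaptation: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time risk adaptation lets a user choose a risk weight $c$ after training and builds a policy from frozen source agents. The weight both defines the user's objective and serves as a dial on the algorithm. We ask whether the user's own weight is the best setting of that dial. For TRAM and for generalized policy improvement (GPI) it need not be, and raising $c$ can turn a nearly safe agent into a nearly maximally dangerous one. We then determine the cost of repairing this. Call a rule *$\eta$-tuning-free* if, in every environment, no other setting and no source beats the true setting by more than $\eta$. With one source, and in environments where GPI is optimal because actions do not affect transitions, the best improvement such a rule can guarantee is $\Theta(\eta^{1/3}+1-\gamma)$ when a constant improvement is available. The impossibility covers randomized rules with unlimited memory. Our rule achieving $\eta^{1/3}$ also has risk exactly monotone in $c$ in every environment. Finally, we characterize the exactly tuning-free rules on two-action problems with a risk-neutral optimal source.

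## 1 Introduction

Suppose a delivery robot learns its routes and is later told that part of the building is hazardous. Its operator knows how much throughput she would trade for less exposure, and enters that exchange rate as a risk weight $c$. Methods such as TRAM [1, 2] turn this number into a policy without further training. She cannot try several settings first, because the trials would themselves be hazardous.

**Why the Dial Matters.** TRAM uses the same $c$ in its objective and in its action rule. An experiment in [1, Appendix E] shows risk falling as $c$ rises. However, its performance bounds do not compare different settings, so they leave open whether the operator would do better by entering a false weight.

**The Question.** Can any test-time rule make the true weight the best setting, and how much adaptation must it give up to do so?

Our contributions are the following.

1. **A Tuning-Free Rule:** We construct an $\eta$-tuning-free rule with monotone risk. It collects an $\Omega(\eta^{1/3})$ share of the optimal improvement, up to an additive $\eta$, when actions are few and do not affect transitions (Theorem 4.1).
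2. **A Matching Impossibility:** No rule achieves a better exponent (Theorem 4.2).
3. **An Exact Characterization:** For $\eta=0$, the only rules on two-action problems with a strictly optimal source are *ratchets*, which select a monotone subsequence of the available corrections (Theorem 4.4).
4. **Limits of Generalization:** With general dynamics, or with a second source to match, the cube root becomes essentially linear (Proposition 5.1).

## 2 Related Works

GPI with successor features improves on every source for a linear objective [3], and has a risk-aware version [4]. TRAM [1] adds occupancy-based risk penalties at test time, and its later version [2] sharpens the transfer bounds. These guarantees concern one objective at a time. Following the best source throughout [5] is exactly tuning-free, but improves on nothing.

Sensitivity to the test-time input has been observed elsewhere. Sikchi et al. [6] improve zero-shot agents by searching over task embeddings. Prinster et al. [7] note that expected loss need not be monotone in a policy's control parameter, and calibrate that parameter from data. We allow no such data, and our obstruction persists with exact value functions.

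Being tuning-free amounts to approximate truthfulness in a one-agent mechanism without money [8], and we use the envelope argument of Myerson [9]. The closest result in spirit is due to Babaioff, Sharma and Slivkins [10]. They show that unobserved counterfactuals force truthful deterministic bandit auctions into a rigid and costly form. Randomization removes that cost in their setting, which has payments [11]. It does not remove ours. Our algorithm borrows adaptive interval splitting from data-stream summaries [12]. To our knowledge, the trade-off in Table 1 has not been studied.

**Table 1:** Single-source rules on two-action problems. The last column is the share of the optimal improvement obtained under action-independent transitions.

| Rule | Worst gain from tuning | Monotone risk | Share |
|---|---|---|---|
| Follow the source | $0$ | ✓ | $0$ |
| GPI [3] | order $1$ | ✗ | $1$ |
| GPI with probability $\eta/2$ | $\le\eta$ | ✗ | $\eta/2$ |
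| Ticket rule (this work) | $\le\eta$ | ✓ | $\Omega(\eta^{1/3})$, optimal exponent |

## 3 Problem Formulation

### 3.1 Preliminaries

**Instances.** An instance is a finite MDP with a start state, discount $\gamma\in(0,1)$, reward $r(s,a)\in[0,1]$, danger $\ell(s,a)\in[0,1]$, and deterministic stationary source policies. Action sets may depend on the state. Let $d^\pi$ be the normalized discounted occupancy measure. We use the linear risk factor $\rho(d)=\langle d,\ell\rangle$, which includes the occupancy of a danger set. A user with weight $c\in[0,1]$ values a policy at
$$J_c(\pi)=\langle d^\pi,r\rangle-c\,\rho(d^\pi).$$
Action values $Q_r,Q_\ell$ are also normalized by $1-\gamma$.

**Deviations.** With a single source $\bar\pi$, a *deviation* is an action $a\ne\bar\pi(s)$. Using the source's action values, define
$$u(s,a)=Q_r(s,\bar\pi(s))-Q_r(s,a),\qquad v(s,a)=Q_\ell(s,\bar\pi(s))-Q_\ell(s,a).$$
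These are the reward lost and the risk saved. The advantage of $a$ is $g_c=cv-u$. If $v\neq0$, its *threshold* is $\theta=u/v$, the weight at which it breaks even. The performance difference identity [13] follows by telescoping and holds for history-dependent policies:
$$\Gamma_c(\pi):=J_c(\pi)-J_c(\bar\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^t g_c(s_t,a_t).\tag{1}$$

**Corridors.** A *corridor* is an instance whose transition probabilities do not depend on the action. In a corridor $|u|,|v|\le1-\gamma$, and GPI, which maximizes $g_c$ at each state, attains
$$\mathrm{OPT}(c):=\max_\pi\Gamma_c(\pi)=\mathbb E\sum_t\gamma^t\max_a g_c(s_t,a).$$

### 3.2 The Tuning-Free Adaptation Problem

A *rule* receives $\gamma$ and a setting $c$. At each visited state it observes the available actions, their rewards and dangers, and every source's action and action values $Q_r,Q_\ell$. It may use unlimited memory, randomness and computation, but it has no transition model. We write $\pi_c$ for its policy at setting $c$. GPI is a rule. So is TRAM, since each source's risk can be read at the start state.

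**Definition 3.1.** A rule is *$\eta$-tuning-free* on a class of instances if, on each of them,
$$J_c(\pi_c)\ge J_c(\pi_{c'})-\eta\quad\text{and}\quad J_c(\pi_c)\ge J_c(\bar\pi)-\eta\tag{2}$$
for all $c,c'\in[0,1]$ and every source $\bar\pi$.

We require (2) in general environments and measure improvement on corridors. A rule cannot tell that it is in a corridor, because it never sees where its other actions would have led.

### 3.3 Limitations of Existing Rules

In both examples the start state leads, depending on the action, to $x$ or $y$. These three states have no reward or danger. Their successors are absorbing states, which we label by $(r,\ell)$. Let $\varepsilon>0$ be small.

**L1: Raising TRAM's weight can create danger.** Let $x$ offer $(1,\varepsilon)$ and $(0,0)$, and let $y$ offer $(1-\varepsilon/2,0)$ and $(1,1)$. Source 1 goes to $x$ and selects $(1,\varepsilon)$. Source 2 goes to $y$, and would select $(0,0)$ at $x$. Both select the safe outcome at $y$.

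TRAM maximizes $\max_j[Q_r^j(s,a)-c\rho(d^j)]$, where $j$ ranges over the sources. It goes to $x$ for $c<1/2$ and to $y$ for $c>1/2$, and then takes the larger reward. Its risk therefore jumps from $\gamma^2\varepsilon$ to $\gamma^2$. The user $c=1$ gains $\gamma^2(1-\varepsilon)$ by understating her weight.

**L2: Action-level risk values do not fix this.** Let a single source go to $x$ and select $(1,1)$ over $(1-\varepsilon,0)$. Let $y$ offer only $(1-\varepsilon/2,1-\varepsilon)$. GPI has zero risk for $\varepsilon<c<1/2$. For $c>1/2$ it takes the small visible saving at $y$ and incurs risk $\gamma^2(1-\varepsilon)$.

**Summary:** Different settings enter different parts of the environment, and any of those parts may contain an unseen opportunity or hazard.

## 4 Proposed Approach: Tuning-Free Risk Adaptation

Throughout this section there is one source.

### 4.1 The Ticket Rule

The rule bundles deviations with similar thresholds and offers the user one random bundle. Only users whose weight lies within a bundle's range of thresholds can profit from misreporting. Splitting each range once it has received enough weight keeps this profit small, even when thresholds cluster.

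At each step $t$, draw a *candidate* uniformly from the available deviations, if there are any. Its *weight* is $V_t=\gamma^t|v|$. The candidate is

- *universal* if $g_c\ge0$ for all $c\in[0,1]$;
- *cautious* if $v>0$ and $\theta\in(0,1)$;
- *bold* if $v<0$ and $\theta\in(0,1)$.

Any other candidate benefits no user.

> **Algorithm 1: Ticket rule**
>
> **Require:** setting $c$; integer $m\ge1$; $\delta=1/m$.
>
> Choose one of three modes uniformly at random. Follow the source unless the mode takes a candidate.
>
> **Universal mode.** Take every universal candidate.
>
> **Cautious mode.**
> 1. Create $m$ empty buckets, with intervals $[(i-1)\delta,i\delta)$. Number all buckets in order of creation.
> 2. Draw a ticket $k$ uniformly from $\{1,\dots,3m\}$.
> 3. Pour the weight of each cautious candidate into the active bucket containing its threshold. When a bucket's load reaches $\delta$, retire it, create empty buckets for the two halves of its interval, and continue pouring.
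> 4. If bucket $k$, with interval $I_k$, has just received weight $w_t>0$ and $\sup I_k\le c$, take the candidate with probability $w_t/V_t$.
>
> **Bold mode.** Run the cautious mode on bold candidates, with $1-\theta$ and $1-c$ in place of $\theta$ and $c$.

### 4.2 Theoretical Insights

**Theorem 4.1.** *Let $\eta\in(0,1]$ and $m=\lceil\eta^{-1/3}\rceil$. On all single-source instances, Algorithm 1 is $\eta$-tuning-free, satisfies $\Gamma_c(\pi_c)\ge0$, and has risk nonincreasing in $c$. On every corridor with at most $A\ge2$ actions per state,*
$$\Gamma_c(\pi_c)\ \ge\ \frac{\eta^{1/3}}{18(A-1)}\,\mathrm{OPT}(c)-\eta\qquad\text{for all }c.$$

*Proof.* See Appendix A. □

Call a single-source instance *binary* if each state has at most one deviation and every deviation has $u>0$. The source is then the risk-neutral optimum of the target task, so there is no reward mismatch in the sense of [1].

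**Theorem 4.2.** *For every $\gamma$ there is a deterministic binary corridor with $\mathrm{OPT}(1)\ge1/11$ on which every rule that is $\eta$-tuning-free on binary instances satisfies*
$$\Gamma_1(\pi_1)\le240\,\eta^{1/3}+16(1-\gamma).$$

**Corollary 4.3 (Cube-root law).** *For $\eta\in[0,1]$, consider the rules that are $\eta$-tuning-free on single-source instances. The best improvement they can guarantee, over all two-action corridors and weights with $\mathrm{OPT}(c)\ge1/11$, is $\Theta(\eta^{1/3}+1-\gamma)$, with absolute constants.*

*Proofs.* See Appendix B. □

**Implication:** Sensitivity to the dial cannot be removed by a better scoring formula. A rule that gains $G\ge32(1-\gamma)$ on this one corridor is not $\eta$-tuning-free for any $\eta<(G/480)^3$.

### 4.3 Exactly Tuning-Free Rules

A *ratchet* is specified by a possibly randomized *leader* policy that ignores $c$. The leader makes only cautious deviations, and their thresholds are nondecreasing along each trajectory. At setting $c$, the agent copies the leader until it proposes a deviation with threshold at least $c$. The agent declines that deviation and follows the source forever.

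**Theorem 4.4.** *Every ratchet is $0$-tuning-free. Conversely, let a rule be $0$-tuning-free on binary instances. On any binary instance in which neither $c$ nor $1$ is a threshold, $\pi_1$ is a valid leader, and $\pi_c$ has the trajectory law of the ratchet led by $\pi_1$.*

Thus the dial can decide only when to stop adapting. This leads to a classical selection problem.

**Corollary 4.5.** *Consider the $T$-step corridor of Appendix B with independent thresholds, uniform on $(0,1)$. All $T$ deviations benefit the user $c=1$. The largest expected number that a $0$-tuning-free rule can make for her is $(1+o(1))\sqrt{2T}$.*

*Proofs.* See Appendix C. □

## 5 Generalization to Other Dynamics and Libraries

For any library, one can run GPI with probability $\eta/2$ and otherwise follow the best source. Since $J_c\in[-1,1]$, this is $\eta$-tuning-free, and it retains an $\eta/2$ share of GPI's improvement. If either restriction in Theorem 4.1 is dropped, little more is possible at long horizons.

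**Proposition 5.1.** *Let $\gamma\ge1/2$ and $0<\eta\le1/2$, and let a rule be $\eta$-tuning-free on all instances. In each case below there are an instance and a weight for which GPI improves on the best source by at least an absolute constant, while the rule improves on it by at most:*

*(a) $\eta+8(1-\gamma)$, with one risk-neutral optimal source and general deterministic dynamics;*

*(b) $O(\eta\log(1/\eta))$, with two sources in a corridor.*

*Proof.* See Appendix D. □

## 6 Conclusions

A rule that adapts substantially from source values alone must sometimes reward a user for entering the wrong risk weight. With one source, the trade-off on corridors follows a cube-root law, and exact freedom from tuning forces a ratchet on binary instances.

Our results are theoretical, assume exact action values, and do not optimize constants. The impossibility results apply to any framework whose risk class contains the linear risks. The positive result covers one linear risk. Nonlinear risks and several independent dials remain open.

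## References

[1] Anonymous. Test-time risk adaptation with mixture of agents. NeurIPS submission, 2025.

[2] Chehade, M., A. S. Bedi, S. Chakraborty, et al. TRAM: Test-time risk adaptation with mixture of agents. arXiv:2408.08812, 2026 version.

[3] Barreto, A., W. Dabney, R. Munos, et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

[4] Gimelfarb, M., A. Barreto, S. Sanner, et al. Risk-aware transfer in reinforcement learning using successor features. *NeurIPS*, 2021.

[5] Zahavy, T., A. Barreto, D. J. Mankowitz, et al. Discovering a set of policies for the worst case reward. *ICLR*, 2021.

[6] Sikchi, H., A. Tirinzoni, A. Touati, et al. Fast adaptation with behavioral foundation models. arXiv:2504.07896, 2025.

[7] Prinster, D., C. Fannjiang, J. W. Park, et al. Conformal policy control. arXiv:2603.02196, 2026.

[8] Procaccia, A. D., M. Tennenholtz. Approximate mechanism design without money. *ACM EC*, 2009.

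[9] Myerson, R. B. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

[10] Babaioff, M., Y. Sharma, A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *ACM EC*, 2009.

[11] Babaioff, M., R. Kleinberg, A. Slivkins. Truthful mechanisms with implicit payment computation. *ACM EC*, 2010.

[12] Hershberger, J., N. Shrivastava, S. Suri, et al. Adaptive spatial partitioning for multidimensional data streams. *Algorithmica*, 46, 2006.

[13] Kakade, S., J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[14] Samuels, S. M., J. M. Steele. Optimal sequential selection of a monotone sequence from a random sample. *Annals of Probability*, 9(6), 1981.

# Appendix

## A Proof of Theorem 4.1

The universal mode ignores $c$ and has nonnegative gain by (1). The bold mode mirrors the cautious mode, because $v(c-\theta)=|v|\,((1-c)-(1-\theta))$ for $v<0$. We therefore analyze the cautious mode.

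**Step 1: Decomposition by ticket.** Let $\mu_k$ be the policy that holds ticket $k$ and omits the test $\sup I_k\le c$. Along its trajectory, set
$$X_k(c)=\sum_t w_t(c-\theta_t).$$
Here $\sum_tw_t\le\delta$, and $\theta_t\in I_k$ whenever $w_t>0$. All terms involving bucket $k$ are read as zero if it is never created.

No deviation occurs before bucket $k$ is created. Afterwards, the agent at setting $c'$ follows $\mu_k$ if $\sup I_k\le c'$, and otherwise never deviates. Applying (1) and averaging each acceptance coin gives
$$\Gamma_c(\pi_{c'})=\frac1{3m}\sum_{k=1}^{3m}\mathbb E^{\mu_k}\big[\mathbf 1\{\sup I_k\le c'\}\,X_k(c)\big].\tag{3}$$

**Step 2: Improvement and monotonicity.** If $\sup I_k\le c$, then $X_k(c)\ge0$. Hence $\Gamma_c(\pi_c)\ge0$. The risk saved by $\pi_{c'}$ is the coefficient of $c$ in (3), which is nondecreasing in $c'$. In the bold mode, the risk added is likewise nonincreasing in $c'$.

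**Step 3: Few buckets contain a given weight.** Until bucket $k$ is created, $\mu_k$ follows the source. So $I_k$ has the same law as in a run that pours weight but never deviates, and this run is common to all $k$. In that run, the buckets containing $c$ have distinct lengths from $\{\delta,\delta/2,\dots\}$. Therefore
$$\sum_k\mathbb E^{\mu_k}\big[\,|I_k|\,\mathbf 1\{c\in I_k\}\big]\le2\delta.\tag{4}$$

**Step 4: Gain from tuning.** We have $X_k(c)\ge0$ if $c\ge\sup I_k$, and $X_k(c)\le0$ if $c<\inf I_k$. If $c\in I_k$, then $|X_k(c)|\le\delta|I_k|$. In all three cases,
$$\big(\mathbf 1\{\sup I_k\le c'\}-\mathbf 1\{\sup I_k\le c\}\big)X_k(c)\le\delta|I_k|\,\mathbf 1\{c\in I_k\}.$$
By (3) and (4), $\Gamma_c(\pi_{c'})-\Gamma_c(\pi_c)\le2\delta^2/(3m)\le\delta^3\le\eta$. Averaging over modes preserves this bound.

**Step 5: Corridors.** In a corridor all tickets can be coupled to see the same states and candidates. The total weight is at most $\sum_t\gamma^t(1-\gamma)=1$. So at most $m$ buckets retire, at most $3m$ are created, and each has a ticket.

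Every positive term $w_t(c-\theta_t)$ is counted in (3) with $c'=c$, unless its bucket contains $c$. By (4), the cautious mode gains at least
$$\frac1{3m}\Big(\mathbb E\sum_{t\text{ cautious}}V_t(c-\theta_t)_+-2\delta^2\Big).$$
The bold mode satisfies the mirrored bound, and the universal mode collects its whole class. The expected positive advantage of a candidate is at least $\max_ag_c(s_t,a)/(A-1)$. Averaging over modes yields
$$\Gamma_c(\pi_c)\ge\frac{\mathrm{OPT}(c)}{9m(A-1)}-\delta^3.$$
Finally, $m\le2\eta^{-1/3}$. □

## B Proof of Theorem 4.2 and Its Corollary

A history is a sequence $h_t=(s_0,a_0,\dots,s_t)$. Write $\mathbb E_c$ and $\mathbb P_c$ for expectation and probability under $\pi_c$.

**Lemma B.1 (Pruning).** *Let a rule be $\eta$-tuning-free on binary instances. Fix a binary instance and a finite prefix-closed set $E$ of histories. Define*
$$G_E(c)=\mathbb E_c\sum_{t:h_t\in E}\gamma^tg_c(s_t,a_t),\qquad S_E(c)=\mathbb E_c\sum_{t:h_t\in E}\gamma^tv(s_t,a_t).$$
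*Then, for all $c,c'$,*
$$G_E(c)\ge-\eta,\qquad G_E(c)\ge G_E(c')+(c-c')S_E(c')-\eta.\tag{5}$$

*Proof.* Build a new instance whose state records the history while it stays in $E$. Once the history leaves $E$, continue in a copy of the original MDP that offers only the source's actions. The source's values are unchanged. So the new instance is binary, and the rule receives the same observations while in $E$. By (1), its gain there is $\Gamma_c(\pi_{c'})=G_E(c')+(c-c')S_E(c')$. Now apply (2). □

**The corridor.** Let $T=\lfloor1/(1-\gamma)\rfloor$, and fix thresholds $\theta_0,\dots,\theta_{T-1}\in(0,1)$. At time $t<T$, put $\lambda_t=\gamma^{T-1-t}$. The source's action has $(r,\ell)=(\lambda_t,\lambda_t)$, and the deviation has $((1-\theta_t)\lambda_t,0)$. Both lead to the next state. At time $T$ the process is absorbed with $r=\ell=0$.

Deviating at time $t$ contributes $\nu(c-\theta_t)$ to (1), where $\nu=(1-\gamma)\gamma^{T-1}$. Since $\gamma\ge1-1/T$ and $1/2\le T(1-\gamma)\le1$, we have $1/(2e)\le T\nu\le1$.

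For Theorem 4.2 take the decreasing thresholds $\theta_t=(T-t)/(2T)$. Then $\mathrm{OPT}(1)\ge T\nu/2>1/11$. We may assume $\eta>0$, since the case $\eta=0$ follows by a limit. Put $\bar\eta=\eta/(T\nu)\le2e\eta$, and let $N$ be the number of deviations made.

**Lemma B.2.** *For every integer $n\ge4$ and $\sigma=n/T$,*
$$\mathbb P_1(N\ge2n)\le96z,\qquad\text{where } z=\sqrt{\bar\eta/\sigma^3}.$$

*Proof.* We may assume $2n\le T$ and $z\le1/16$. Divide all gains by $T\nu$. A deviation at time $t$ now gains $(c-\theta_t)/T$ and saves risk $1/T$, and (5) holds with $\bar\eta$.

Let $\tau$ be the time of the $n$-th deviation, and put $x_t(c)=\mathbb P_c(\tau=t)$. At setting $c$, define:

- $G_*(c)$ and $S_*(c)$, the expected gain and saving from the first (up to) $n$ deviations;
- $G_t(c)$ and $S_t(c)$, the expected gain and saving from deviations $n+1,\dots,2n$, counted only on the event $\tau=t$.

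Because thresholds are positive and decreasing,
$$G_t(0)\le0,\qquad 0\le S_t(c)\le\sigma x_t(c),\qquad G_t(c)\ge(c-\theta_t)S_t(c).\tag{6}$$

**Step 1: Low settings rarely make $n$ early deviations.** Apply the first inequality of (5) to the histories at times with $\theta_t>c$. It gives
$$\mathbb E_c\sum_{\text{deviations }t}(\theta_t-c)_+/T\le\bar\eta.$$
On the event $\tau=t$, the first $n$ deviations have thresholds at least $\theta_t+j/(2T)$, for $j=0,\dots,n-1$. If $c\le\theta_t+\sigma/8$, the sum above is then at least $\sigma\big(\frac{n-1}{4T}-\frac\sigma8\big)\ge\sigma^2/16$. Hence
$$\sum_{t:\ c\le\theta_t+\sigma/8}x_t(c)\le16\bar\eta/\sigma^2.\tag{7}$$

**Step 2: One error budget for all branches.** Let $K=\lceil1/(\sigma z)\rceil$, $\alpha=1/K$ and $c_i=i\alpha$. Then $\sigma z/2\le\alpha\le\sigma z\le\sigma/16$.

For a set $B$ of times, prune after deviation $2n$ if $\tau\in B$, and after deviation $n$ otherwise. Apply (5) to user $c_i$ and setting $c_{i+1}$ in this pruning. Apply it also to user $c_{i+1}$ and setting $c_i$ with $B=\emptyset$. Adding the two inequalities gives
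$$\sum_{t\in B}\big[G_t(c_{i+1})-G_t(c_i)-\alpha S_t(c_{i+1})\big]\le\alpha\big[S_*(c_{i+1})-S_*(c_i)\big]+2\bar\eta.$$
Let $e_{t,i}$ be the positive part of the bracket on the left, and let $e_t=\sum_{i<K}e_{t,i}$. For each $i$, choose $B=\{t:e_{t,i}>0\}$. Summing over $i$ telescopes the right side, and $0\le S_*\le\sigma$, so
$$\sum_te_t\le\alpha\sigma+2\bar\eta/\alpha.\tag{8}$$
By the definition of $e_{t,i}$,
$$G_t(c_{i+1})\le G_t(c_i)+\alpha S_t(c_{i+1})+e_{t,i}.\tag{9}$$

**Step 3: Growth up to the threshold.** Fix $t$. Let $k=k(t)$ be the largest index with $c_k\le\theta_t+\sigma/8$, so that $c_k-\theta_t\ge\sigma/16$. By (6) and (9),
$$G_t(c_k)\le\alpha\sigma\sum_{i=1}^kx_t(c_i)+\sum_{i<k}e_{t,i}.\tag{10}$$

**Step 4: Growth beyond the threshold.** For $i\ge k$, substitute $S_t(c_{i+1})\le G_t(c_{i+1})/(c_{i+1}-\theta_t)$ into (9) and rearrange:
$$\frac{G_t(c_{i+1})}{c_{i+1}-\theta_t}\le\frac{G_t(c_i)+e_{t,i}}{c_i-\theta_t}.$$
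Iterating up to $c_K=1$, and using (6) and (10), gives
$$S_t(1)\le\frac{G_t(1)}{1-\theta_t}\le\frac{16}\sigma\Big(\alpha\sigma\sum_{i=1}^{k(t)}x_t(c_i)+e_t\Big).$$

**Step 5: Summing the branches.** We have $\sigma\,\mathbb P_1(N\ge2n)\le\sum_tS_t(1)$. Apply (7) at each grid point, and then (8):
$$\mathbb P_1(N\ge2n)\le\frac{256\bar\eta}{\sigma^3}+\frac{16\alpha}\sigma+\frac{32\bar\eta}{\alpha\sigma^2}\le256z^2+16z+64z\le96z.\qquad\square$$

**Proof of Theorem 4.2.** Let $n_0=\max\{3,\lceil36T\bar\eta^{1/3}\rceil\}$. Use $\mathbb E_1N\le2\sum_{n\ge0}\mathbb P_1(N\ge2n)$, Lemma B.2, and $\sum_{n>n_0}n^{-3/2}\le2/\sqrt{n_0}$ to obtain
$$\mathbb E_1N\le2(n_0+1)+\frac{384\sqrt{\bar\eta}\,T^{3/2}}{\sqrt{n_0}}\le8+136\,T\bar\eta^{1/3}.$$
In the original units,
$$\Gamma_1(\pi_1)\le\nu\,\mathbb E_1N\le\mathbb E_1N/T\le16(1-\gamma)+240\eta^{1/3}.\qquad\square$$

**Remark.** Revealing state names and the complete value tables does not avoid this bound. Unroll the corridor into a tree, and give each node a twin that offers only the source's action. All the prunings above then have the same states and tables, and differ only in their transitions. The proof applies unchanged to this tree.

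**Proof of Corollary 4.3.** Theorem 4.2 gives the upper bound. Theorem 4.1 gives $\Omega(\eta^{1/3})$ for $\eta$ below an absolute constant. Larger $\eta$ only enlarges the class of rules.

For the remaining term, draw a time $t$ with probability $(1-\gamma)\gamma^t$. Maximize $g_c$ at that time and follow the source otherwise. By (1), this rule is $0$-tuning-free. In a corridor, let $b_t=\gamma^t\,\mathbb E\max_ag_c(s_t,a)$, so that $0\le b_t\le2(1-\gamma)\gamma^t$. Then $\gamma^t\ge\frac12\sum_{j\ge t}b_j$, and the gain is
$$(1-\gamma)\sum_t\gamma^tb_t\ge\frac{1-\gamma}2\sum_t\sum_{j\ge t}b_tb_j\ge\frac{1-\gamma}4\,\mathrm{OPT}(c)^2.$$
Use whichever of the two rules has the larger guarantee. □

## C Proof of Theorem 4.4 and Its Corollary

**Step 1: Ratchets are tuning-free.** The leader's thresholds are nondecreasing, so setting $c'$ executes exactly those of its deviations with $\theta_t<c'$. By (1),
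$$\Gamma_c(\pi_{c'})=\mathbb E^{\text{leader}}\sum_{\text{deviations }t}\gamma^tv_t\,(c-\theta_t)\,\mathbf 1\{\theta_t<c'\}.$$
Choosing $c'=c$ keeps exactly the positive terms, which proves (2) with $\eta=0$.

**Step 2: The envelope identity.** Now take a $0$-tuning-free rule and a binary instance. By (5), $G_E$ is a maximum of affine functions with bounded slopes, and $S_E(c)$ is a subgradient at $c$. Also $G_E(0)=0$, by (5) and $u\ge0$. Hence $G_E(c)=\int_0^cS_E$.

**Step 3: Isolating one decision.** Fix a feasible history $h$ ending in a state with a deviation $(u,v)$. Let $y_c(h)$ be the probability, at setting $c$, of reaching $h$ and deviating there. Apply Step 2 to the prefixes of $h$, once with $h$ and once without it. Subtracting gives, for every $c$,
$$(cv-u)\,y_c(h)=v\int_0^cy_x(h)\,dx.\tag{11}$$
If $v=0$, then $y_c(h)=0$. Otherwise let $Y(c)$ denote the integral. On each component of $[0,1]\setminus\{\theta\}$, the function $y_c(h)=Y(c)/(c-\theta)$ is continuous. So $Y'=y$ there, and $Y/(c-\theta)$ has zero derivative. Thus $y_c(h)$ is constant on each component. Since $u>0$, equation (11) also gives $y_0(h)=0$.

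As $1$ is not a threshold, it follows that $y_c(h)$ vanishes identically unless $\theta(h)\in(0,1)$. In that case
$$y_c(h)=y_1(h)\,\mathbf 1\{c>\theta(h)\}\qquad\text{for }c\ne\theta(h).\tag{12}$$

**Step 4: Thresholds cannot decrease.** Suppose $y_1(h)>0$ and $h$ contains an earlier deviation at $h'$ with $\theta(h')>\theta(h)$. Then $y_1(h')>0$, so both thresholds lie in $(0,1)$. For $c$ strictly between them, (12) gives $y_c(h)>0=y_c(h')$. This contradicts $y_c(h)\le y_c(h')$. So $\pi_1$ is a valid leader.

The ratchet led by $\pi_1$ has exactly the deviation probabilities (12). These determine the trajectory law by induction on time. □

**Proof of Corollary 4.5.** The source's future rewards and dangers do not depend on the thresholds. So a rule learns $\theta_t$ only at time $t$. By Theorem 4.4, its behavior at $c=1$ is an online selection of a nondecreasing subsequence, and every such selection strategy leads a ratchet. Samuels and Steele [14] proved that the optimal expected length of such a selection from $T$ independent uniform variables is $(1+o(1))\sqrt{2T}$. □

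## D Proof of Proposition 5.1

Let $T=\lfloor1/(1-\gamma)\rfloor\ge2$.

### Part (a)

**Step 1: The instances.** Put $\varepsilon=1/T$ and $\kappa=\gamma^{T+1}\ge1/(4e)$. For $0\le k<T$, let $\theta_k=1-\frac{k+1}{2T}$ and $c_k=\theta_k+\frac1{4T}$.

All paths are absorbed at time $T+1$, with no reward or danger before then. The source follows a path to $(1,1)$. Deviating from it at time $k$ enters a side path that reaches a state $z_k$ at time $T$. There the source selects $(1-\varepsilon\theta_k,1-\varepsilon)$. In instance $M_k$, the state $z_k$, and no other $z_j$, also offers $(1-\varepsilon\theta_k,0)$.

The source is risk-neutral optimal. In $M_k$, GPI at $c_k$ leaves the main path at time $k$, takes the extra action, and gains $\kappa(c_k-\varepsilon\theta_k)\ge\kappa/4$.

**Step 2: One setting cannot cover every exit.** Let $q_k(c)$ be the probability that setting $c$ takes the extra action in $M_k$. The instances look identical before time $T$, so $\sum_kq_k(1)\le1$. Fix $k$ with $q_k(1)\le1/T$.

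In $M_k$, the gain $\Gamma_c(\pi_{c'})$ is within $\varepsilon$ of $\kappa c\,q_k(c')$. Condition (2) for user $1$ gives $\kappa q_k(c_k)\le1/T+2\varepsilon+\eta$. Hence $\Gamma_{c_k}(\pi_{c_k})\le\eta+4/T\le\eta+8(1-\gamma)$. □

### Part (b)

**Step 1: The corridor.** Use $2T$ steps, with $\lambda_t=\gamma^{2T-1-t}$, followed by absorption at $(0,0)$. In the first $T$ steps, source 1 takes an action with $(r,\ell)=(\lambda_t,\lambda_t)$ and source 2 takes $(\lambda_t/2,0)$. In the last $T$ steps both take $(\lambda_t,\lambda_t)$, and an alternative $(\lambda_t,0)$ is available.

Let $f$ be the fraction of first-half steps that follow source 1, and $q$ the fraction of second-half steps that take the alternative. Relative to source 2, the value of a policy is
$$\kappa\,\mathbb E\big[(\tfrac12-c)f+cq\big],\qquad\text{where }\kappa=T(1-\gamma)\gamma^{2T-1}\ge1/(4e^2).$$
At $c=1/4$, source 1 is the better source, and GPI beats it by $\kappa/4$. Put $\eta'=\eta/\kappa$ and $p_c=\mathbb E_cf$. Removing second-half alternatives changes neither the sources' values nor $p_c$.

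**Step 2: Matching both sources separates the settings.** Remove all second-half alternatives. Condition (2) gives $(c-\frac12)p_c\le\eta'$ and $1-p_{1/4}\le4\eta'$. In particular, $\mathbb P_{1/4}(f<\frac12)\le8\eta'$.

**Step 3: A chain of imitations.** Now keep the alternatives only after histories with $f\ge\frac12$. In this instance let $q_c=\mathbb E_cq\le2p_c$, and define $H(c)=cq_c-(c-\frac12)p_c$. Step 2 gives $H(1)\le2p_1\le4\eta'$. For $0<x\le1/4$, the user $\frac12+2x$ can enter $\frac12+x$, so
$$H(\tfrac12+2x)\ge H(\tfrac12+x)-x\,p_{1/2+x}-\eta'\ge H(\tfrac12+x)-2\eta'.$$
With $L=\lceil\log_2(1/\eta)\rceil$, iteration gives $H(\frac12+2^{-L})\le(2L+2)\eta'$. This user can also enter $1/4$, so
$$H(\tfrac12+2^{-L})\ge\tfrac12q_{1/4}-2^{-L}-\eta'.$$
Thus $q_{1/4}\le(4L+6)\eta'+2\eta$.

**Step 4: Returning to the corridor.** The original corridor looks the same as the instance of Step 3 whenever $f\ge\frac12$. So in the corridor $\mathbb E_{1/4}\,q\le q_{1/4}+8\eta'$. The improvement over source 1 is at most $\frac\kappa4(q_{1/4}+8\eta')=O(\eta\log(1/\eta))$. □
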